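# Optimal Orders in the Continuous Dependence Estimate for the Age-Structured Chemostat

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Lipschitz constant of the solution map of the age-structured chemostat with substrate dynamics, for bounded dilution rates and initial biomass at most $F$. The known bound for its logarithm is linear in $F$ and exponential in the time $t$. We determine the true worst-case orders when the growth rate has positive slope at zero, as it does for Monod and Haldane kinetics. For fixed $t$ the order is $F^{1/3}$, uniformly over birth and consumption kernels bounded by one. For a fixed model and fixed $F$ the order is at most $t\ln t$, and we construct a model that attains it. The order in time is at most $t$ if consumption occurs at arbitrarily small ages. The lower bounds use time-varying inputs. Without the slope condition, the linear dependence on $F$ cannot be replaced by any prescribed sublinear one.

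## 1. Introduction

The chemostat is the standard model of a population that grows on a continuously supplied nutrient (see [8]). Toth and Kot [10] showed that adding age structure can produce limit cycles. Age-structured chemostats have also been studied as control systems with the dilution rate as input (see [3]).

Karafyllis, Theodosis and Krstic [4] proved that the model with substrate dynamics is well posed. Their continuous dependence estimate comes from Gronwall's inequality, as is usual for nonlinear age-structured equations (see [2], [11]). Its exponent is proportional to the biomass, which may itself grow exponentially. The resulting Lipschitz constant is exponential in the initial biomass and doubly exponential in time.

For constant inputs, the later paper [5] gives a simple exponential bound when one of the two solutions is an equilibrium. It also gives a trapping region under additional conditions on the kernels. Chaos under pulsed feeding was reported for a related model in [9]. We know of no better estimate for general pairs of solutions, and of no lower bound that tests the estimate of [4].

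This paper determines how far that estimate can be improved. Let $\Lambda(t,F)$ be the best Lipschitz constant at time $t$, for initial biomass at most $F$ and inputs below a fixed bound. We obtain three results. The first two assume that the growth rate $\mu$ satisfies $\mu'(0)>0$.

1) For fixed $t>0$, the worst value of $\ln\Lambda(t,F)$ over kernels bounded by one has exact order $F^{1/3}$. No prescribed smaller order holds for all models, even if the constant may depend on the model.

2) For every model, $\ln\Lambda(t,F)=O(t\ln t)$ as $t\to+\infty$. This order is attained by a model with constant fertility, no mortality and a short range of feeding ages. Thus the doubly exponential bound can be lowered to a factorial one, but in general not to an exponential one.

3) If $\mu'(0)=0$ is allowed, as in [4], no prescribed sublinear function of $F$ bounds $\ln\Lambda(t,F)$ for all models.

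The upper bounds exploit the fact that newborns can amplify an error only by consuming substrate, and the supply of substrate is limited. One of them measures the error relative to the solution itself, an idea familiar from relative entropy methods [6]. The lower bounds use short pulses of feed to create an overcompensating relation between successive cohorts, of the kind introduced by Ricker [7].

Section 2 recalls the model and Section 3 states the results. They are proved in Section 4, with two lemmas deferred to the Appendix. Section 5 lists what remains open.

**Notation**

* $\mathbb R_+=[0,+\infty)$. The norms of $L^1(\mathbb R_+)$ and $L^\infty(\mathbb R_+)$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$.
* $f[t]$ is the age profile $a\mapsto f(t,a)$.
* $C$ and $c$ are positive constants that may change from line to line.

## 2. The Age-Structured Chemostat Model

The population density $f$ and the substrate concentration $S$ satisfy

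$$\frac{\partial f}{\partial t}+\frac{\partial f}{\partial a}=-(\beta(a)+D(t))f,\qquad f(t,0)=\mu(S(t))\int_0^{+\infty}k(a)f(t,a)\,da,\tag{2.1}$$

$$\dot S(t)=D(t)(S_{in}-S(t))-\mu(S(t))\int_0^{+\infty}q(a)f(t,a)\,da.\tag{2.2}$$

We keep the standing assumptions of [4]. The functions $\mu,\beta,k,q:\mathbb R_+\to\mathbb R_+$ are bounded and continuous, and neither $k$ nor $q$ vanishes identically. The function $\mu$ is $C^1$, with $\mu(0)=0$ and $\mu(S)>0$ for $S>0$. We fix $S_{in}>0$ and $\bar D>0$, and call a measurable input *admissible* if $0\le D\le\bar D$.

The state space $X$ consists of the pairs $(f,S)\in L^1(\mathbb R_+)\times(0,S_{in})$ such that $f$ is continuous, positive, tends to zero at infinity and satisfies $f(0)=\mu(S)\int_0^{+\infty} kf$. Its metric is $d((f,S),(\tilde f,\tilde S))=\|f-\tilde f\|_1+|S-\tilde S|$. By [4], each $\omega\in X$ and each input determine a unique global weak solution $\phi(t,\omega;D)$.

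**Definition 1:** *For $t\ge0$ and $F\ge1$, let*

$$\Lambda(t,F)=\sup\frac{d(\phi(t,\omega;D),\phi(t,\tilde\omega;D))}{d(\omega,\tilde\omega)},$$

*where the supremum is over admissible inputs $D$ and distinct states $\omega,\tilde\omega\in X$ whose biomass $\|f\|_1$ is at most $F$.*

Put $M=\max_{[0,S_{in}]}\mu$. Lemma 2 of [4] and the constant computed in the proof of Theorem 2 of [4] give

$$\ln\Lambda(t,F)\le C\,t\,F\exp(M\|k\|_\infty t),\tag{2.3}$$

where $C$ depends only on $\mu$, $S_{in}$, $\bar D$, $\|k\|_\infty$ and $\|q\|_\infty$.

Our two theorems use one further assumption. It does not require $\mu$ to be monotone.

**(H)** $\mu_1:=\mu'(0)>0$.

## 3. Main Results

The first theorem concerns the dependence on the biomass.

**Theorem 1:** *Assume (H).*

*(a) There is a constant $C$, depending only on $\mu$, $S_{in}$, $\bar D$ and upper bounds for $\|k\|_\infty$ and $\|q\|_\infty$, such that for all $t\ge0$ and $F\ge1$*

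$$\ln\Lambda(t,F)\le C(1+t)\big(F\exp(M\|k\|_\infty t)\big)^{1/3}.\tag{3.1}$$

*(b) Let $\beta\equiv0$, $k\equiv1$ and $t>0$. There is $c>0$ such that, for every sufficiently large $F$, some smooth $q$ with $0\le q\le1$ gives $\ln\Lambda(t,F)\ge cF^{1/3}$.*

*(c) Let $\beta\equiv0$, $k\equiv1$ and $t>0$, and let $\eta$ be a positive function that tends to zero at infinity. There is a single continuous $q$ with $0\le q\le1$ for which*

$$\limsup_{F\to+\infty}\frac{\ln\Lambda(t,F)}{\eta(F)F^{1/3}}=+\infty.$$

Estimate (3.1) improves (2.3) for every fixed $t>0$ and large $F$. As $t\to0$ with $F$ fixed, (2.3) remains the better bound.

The second theorem concerns the dependence on time. Its constants $C$ depend on the model and on $\bar D$, but not on $t\ge0$ or $F\ge1$.

**Theorem 2:** *Assume (H).*

*(a) If $\int_0^\theta q(a)\,da>0$ for every $\theta>0$, then $\ln\Lambda(t,F)\le C(F+t)$.*

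*(b) If $q$ vanishes on $[0,a_0]$ for some $a_0>0$, then*

$$\Lambda(t,F)\le CF^2e^{Ct}(2+t+\ln F)^{2t/a_0}.\tag{3.2}$$

*(c) Let $\beta\equiv0$ and let $k$ be a sufficiently large constant. There are a smooth $q$ supported in $[4,5]$ and a number $F_0$ such that, for each $F\ge F_0$ and all sufficiently large $t$,*

$$\Lambda(t,F)\ge t^{t/20}.$$

Every kernel $q$ falls under (a) or (b), which gives the following statement.

**Corollary 1:** *Under (H), every model satisfies $\ln\Lambda(t,F)=O(t\ln t)$ as $t\to+\infty$, for each fixed $F$. For every $\mu$ satisfying (H) and all $S_{in},\bar D>0$, there are $\beta,k,q$ and $F$ for which this order is attained.*

Assumption (H) cannot be removed from Theorem 1, even when the rates do not depend on age.

**Proposition 1:** *Let $\beta\equiv0$, $k\equiv q\equiv1$ and $t>0$, and let $\eta$ be a positive function that tends to zero at infinity. There is a growth rate $\mu$ satisfying the standing assumptions, with $\mu'(0)=0$, for which*

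$$\limsup_{F\to+\infty}\frac{\ln\Lambda(t,F)}{\eta(F)F}=+\infty.$$

## 4. Proofs

We first reduce the problem to the linearized equations and prove the three upper bounds. We then construct an amplifying input (Lemma 3), which gives the lower bounds in both theorems.

Write

$$x(t)=f(t,0),\quad N(t)=\|f[t]\|_1,\quad K(t)=\int_0^{+\infty} kf[t],\quad Q(t)=\int_0^{+\infty} qf[t],\quad m(t)=\mu(S(t)),$$

and let $p(t,s)=\exp\big(-\int_s^tD-\int_0^{t-s}\beta\big)$. By Lemma 1 of [4], the model can be written as

$$f(t,a)=\begin{cases}f_0(a-t)\exp\big(-\int_0^tD-\int_{a-t}^a\beta\big),&a\ge t,\\ p(t,t-a)\,x(t-a),&a<t,\end{cases}\tag{4.1}$$

$$x=mK,\qquad \dot S=D(S_{in}-S)-mQ.\tag{4.2}$$

Substituting (4.1) in $K$ and $Q$ turns (4.2) into a Volterra system for the continuous functions $x$ and $S$, with $C^1$ nonlinearity (see [1] for such systems). This system makes sense for every initial state in the convex set

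$$Y=\{(f_0,S_0)\in L^1(\mathbb R_+)\times(0,S_{in}):f_0\ge0\}.$$

Its local solution satisfies $x\ge0$, $0<S<S_{in}$ and

$$\dot N=x-DN-\int_0^{+\infty}\beta f,\qquad -(\bar D+\|\beta\|_\infty)N\le\dot N\le M\|k\|_\infty N,\tag{4.3}$$

so it is global. By the implicit function theorem, it is a $C^1$ function of the initial state.

The set $X$ is dense in $Y$, also under the constraint $\|f_0\|_1\le F$. To see this, approximate $f_0$ by a positive continuous $g$ of mass less than $F$ that vanishes at infinity. Then replace $g$ by $(1-\chi)g+\alpha\chi$, where $\chi$ is a cutoff with $\chi(0)=1$ and short support. The boundary condition becomes a linear equation for $\alpha$. Its solution is positive and stays bounded as the support shrinks. Hence $X$ may be replaced by $Y$ in Definition 1.

A hat will denote a *variation*, that is, a directional derivative with respect to the initial state with the input held fixed. By convexity, a bound for all variations bounds $\Lambda$ from above. A variation along a segment of initial states in $Y$ with biomass at most $F$ bounds $\Lambda$ from below. Variations satisfy (4.1) and

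$$\hat x=m\hat K+\mu'(S)K\hat S,\qquad \hat S(t)=G(t,0)\hat S_0-\int_0^tG(t,s)m(s)\hat Q(s)\,ds,\tag{4.4}$$

where $G(t,s)=\exp\big(-\int_s^t(D+\mu'(S)Q)\big)$.

Under (H) there are $\gamma,C>0$ such that

$$\gamma S\le\mu(S)\le CS,\qquad \mu'(S)\ge\gamma-C\mu(S)\qquad\text{for }S\in[0,S_{in}].\tag{4.5}$$

The next two lemmas are proved in the Appendix. They hold for all initial states in $Y$ and all admissible inputs.

**Lemma 1:** *Assume (H). There is $C$, depending only on $\mu$, $S_{in}$ and $\bar D$, such that for $0\le s\le t$*

$$\int_s^tmQ\le C(1+t-s),\qquad m(t)\le Cm(s)+C\int_s^tD,\tag{4.6}$$

$$G(t,s)\le Ce^{C(t-s)}\exp\Big(-\gamma\int_s^tQ\Big),\qquad G(t,s)m(s)\le e^{C(t-s)}m(t).\tag{4.7}$$

**Lemma 2:** *Assume (H) and that $\int_0^\theta q>0$ for every $\theta>0$. There is $C$, depending only on the model and $\bar D$, such that for all $T\ge0$*

$$N(T)+\int_0^T(x+DN)\le C(1+T+N(0)).$$

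In the proofs of the upper bounds we fix $T>0$ and normalize $\|\hat f_0\|_1+|\hat S_0|\le1$. We put $\bar N=3F\exp(M\|k\|_\infty T)$, so that $N\le\bar N$ on $[0,T]$.

**Proof of Theorem 1(a):** Let $E(t)=1+\int_0^t|\hat x|$. Then $\|\hat f[t]\|_1\le E(t)$, and (4.4) gives $|\hat x|\le CE+CK|\hat S|$. By Gronwall's inequality,

$$\|\hat f[t]\|_1\le E(t)\le e^{Ct}+C\int_0^te^{C(t-v)}K(v)|\hat S(v)|\,dv.\tag{4.8}$$

We insert both bounds in $|\hat Q(s)|\le\|q\|_\infty+\int_0^sq(s-v)p(s,v)|\hat x(v)|\,dv$ and obtain

$$|\hat Q(s)|\le Ce^{Cs}+C\int_0^s\Big(q(s-v)p(s,v)+(s-v)e^{C(s-v)}\Big)K(v)|\hat S(v)|\,dv.$$

Define

$$W(s,v)=m(s)K(v)\big(q(s-v)p(s,v)+s-v\big).$$

By (4.4) and (4.7), there is $C_1$ such that, for every $\lambda\ge0$, the function $z(t)=e^{-(C_1+\lambda)t}|\hat S(t)|$ satisfies

$$z(t)\le C_1+C_1\int_0^t\int_0^se^{-\lambda(t-v)}W(s,v)z(v)\,dv\,ds.\tag{4.9}$$

Let $\sigma=\bar N^{-1/3}$. If $m(v)\le\sigma$, then (4.6) gives $m(s)\le C(\sigma+s-v)$. If $m(v)>\sigma$, then $K(v)\le x(v)/\sigma$. In both cases,

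$$W(s,v)\le C\bar N(\sigma+s-v)+\sigma^{-1}m(s)\,q(s-v)p(s,v)x(v).\tag{4.10}$$

Put $z^*(t)=\max_{[0,t]}z$. The first term of (4.10) contributes at most $C\bar N(\sigma\lambda^{-2}+\lambda^{-3})z^*(t)$ to (4.9). This is at most $z^*(t)/2$ when $\lambda$ is a large constant multiple of $1/\sigma$. For the second term we use $\int_0^sq(s-v)p(s,v)x(v)\,dv\le Q(s)$. Thus

$$z^*(t)\le2C_1+\frac{2C_1}{\sigma}\int_0^tm(s)Q(s)z^*(s)\,ds.$$

Gronwall's inequality and (4.6) give $|\hat S|\le\exp(C(1+T)/\sigma)$ on $[0,T]$. By (4.8), a bound of the same form holds for $\|\hat f[T]\|_1$. This proves (3.1). ◁

**Proof of Theorem 2(a):** By (4.3), $N(v)\le e^{C(l-v)}N(l)$ for $l\ge v$. Together with (4.6), this gives

$$W(s,v)\le C(1+s-v)\Big(x(v)+e^{C(s-v)}\int_v^sDN\Big).$$

For a sufficiently large constant $\lambda$ and $v\le t\le T$, it follows that

$$\int_v^te^{-\lambda(t-v)}W(s,v)\,ds\le Cx(v)+C\int_v^Te^{-(l-v)}D(l)N(l)\,dl.$$

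The right-hand side does not depend on $t$. By Lemma 2, its integral over $v\in[0,T]$ is at most $C(F+T)$. Gronwall's inequality applied to (4.9) gives $|\hat S|\le e^{C(F+T)}$ on $[0,T]$. Then (4.8) gives the same type of bound for $\|\hat f[T]\|_1$. ◁

**Proof of Theorem 2(b):** Let $\ell=\ln\bar N\ge1$ and let $\lambda$ exceed a sufficiently large constant. Define

$$\xi(t)=e^{-\lambda t}|\hat x(t)|,\qquad R=\max_{[0,T]}\frac{\xi}{1+x}.$$

Since $q$ vanishes on $[0,a_0]$,

$$|\hat Q(s)|\le C+Re^{\lambda(s-a_0)}(C+Q(s)).$$

By (4.7), $G(t,s)m(s)\le Ce^{C(t-s)}\min\big(m(t),e^{-\gamma\int_s^tQ}\big)$. We use these two bounds in (4.4), and substitute $l=\int_s^tQ$ in the term that contains $Q(s)$. This gives

$$e^{-\lambda t}|\hat S(t)|\le C+CRe^{-\lambda a_0}\Big(m(t)+\int_0^{+\infty}\min\big(m(t),e^{-\gamma l}\big)\,dl\Big).$$

Splitting the integral at $l=\ell/\gamma$, we get

$$e^{-\lambda t}|\hat S(t)|\le C+CRe^{-\lambda a_0}\big(\ell\,m(t)+\bar N^{-1}\big).\tag{4.11}$$

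Since $mK=x$ and $K\le C\bar N$, the first equation in (4.4) now yields

$$\xi\le V\xi+C\bar N+C\ell Re^{-\lambda a_0}(1+x),\tag{4.12}$$

where

$$(V\xi)(t)=m(t)\int_0^te^{-\lambda(t-s)}k(t-s)p(t,s)\xi(s)\,ds.$$

The operator $V$ is positive and has norm at most $1/2$ on $C^0([0,T])$. Moreover, $Vx\le x$ by (4.2). Hence $V^jx\le\min(x,2^{-j}C\bar N)$, and

$$\sum_{j\ge0}V^j(1+x)\le C\ell(1+x).$$

Iterating (4.12), we obtain $R\le C\bar N+C\ell^2e^{-\lambda a_0}R$, with constants independent of $\lambda$.

Choose $\lambda=C_2+(2/a_0)\ln\ell$ with $C_2$ large. Then $R\le C\bar N$, and with (4.11) we conclude that

$$\|\hat f[t]\|_1+|\hat S(t)|\le C\bar N^2e^{C_2t}(\ln\bar N)^{2t/a_0}\qquad\text{for }t\in[0,T].\tag{4.13}$$

Taking $t=T$ gives (3.2). ◁

We turn to the lower bounds. Fix $\varepsilon=10^{-4}$ and a smooth $\rho\ge0$ supported in $[4,4+\varepsilon]$ with $\int\rho=1$. Consider the models

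$$\beta\equiv0,\qquad k\equiv\kappa>0,\qquad q(a)=h\rho(a/\tau),\qquad h>0,\quad 0<\tau\le1.\tag{4.14}$$

Measure time in units of $\tau$, denote the corresponding time derivative by a dot, and put

$$n=\mu_1\kappa h\tau^2N,\qquad y=\mu_1h\tau^2x,\qquad P=\mu_1\tau Q,\qquad u=\tau D.$$

Once the initial individuals are too old to feed, the model reads

$$\begin{gathered}y=n\mu(S),\qquad \dot n=(\tau\kappa\mu(S)-u)n,\qquad \dot S=u(S_{in}-S)-\frac{\mu(S)}{\mu_1}P,\\ P(t)=\int\rho(a)\exp\Big(-\int_{t-a}^tu\Big)y(t-a)\,da.\end{gathered}\tag{4.15}$$

If $f_0$ and $\hat f_0$ are supported in $[5,+\infty)$, this description is valid from time zero, with $y=\hat y=u=0$ at negative times.

For a variation, put $\nu=\hat n/n$ and $w=\mu_1\hat S/\mu(S)$. Differentiating (4.15) gives

$$\begin{gathered}\hat y=y\Big(\nu+\frac{\mu'(S)}{\mu_1}w\Big),\qquad \dot\nu=\tau\kappa\,\frac{\mu'(S)}{\mu_1}\,\frac{yw}{n},\\ \dot w=-u\Big(1+\frac{\mu'(S)(S_{in}-S)}{\mu(S)}\Big)w-\hat P.\end{gathered}\tag{4.16}$$

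The idea of the construction is as follows. A cohort of scaled size $A$ reduces a short pulse of substrate by a factor of about $e^{-A}$. What remains determines the next cohort, so a relative error is multiplied by about $A$. The required pulse is admissible when $\tau n\ge e^{CA}$. This permits either $\tau\sim N^{-1/3}$ with $A$ fixed, or $A\sim\ln N$ with $\tau$ fixed.

**Definition 2:** *Fix $A>0$. Consider a solution of (4.15) and a variation at a given time, which we translate to $0$. Suppose that $u=0$ on $[-4-\varepsilon,0)$.*

*i) The pair is dormant with amplitude $r\ne0$ if $\nu(0)=r$ and $y(0)|w(0)|\le|r|$, and if $y\le1/A$ and $|\hat y|\le|r|/A$ on $[-4-\varepsilon,0]$.*

*ii) The pair is ready with amplitude $b\ne0$ if $|\nu(0)|\le2|b|/A$ and $y(0)|w(0)|\le|b|$, and if both functions $y/A$ and $\hat y/b$*

* *take values in $[1/2,2]$ on $[-4-\varepsilon,-3]$,*
* *have modulus at most $40$ on $[-3,-3+3\varepsilon]$,*
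* *have modulus at most $A^{-2}$ on $[-3+3\varepsilon,0]$.*

**Lemma 3:** *Assume (H) and (4.14). There is $A_0\ge9$, depending only on $\mu,S_{in},\bar D,\kappa$, with the following property. Let $A\ge A_0$. Suppose that at the unscaled time $t_0$ the pair is dormant with amplitude $r$ and $\tau n\ge2e^{10A}$. Then, for every integer $j$ with $1\le j\le e^A/\tau$, the input has an admissible continuation for which*

$$\|\hat f[t]\|_1\ge\frac{|r|}{\mu_1h\tau}\Big(\frac A3\Big)^j\qquad\text{at all unscaled times }t\ge t_0+7j\tau.\tag{4.17}$$

*The input vanishes after $t_0+7j\tau$, and the individuals born before that time already account for the bound.*

**Proof:** We analyze one cycle $[0,7]$ of scaled time. Suppose that at time $0$ the pair is dormant or ready, and that $\tau n(0)\ge e^{10A}$. Take $u=u_0$ on $[0,\varepsilon]$ and $u=0$ on $(\varepsilon,7]$, where

$$0\le u_0\le e^{4A}/n(0).$$

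Since $u_0\le\tau e^{-6A}$, this input is admissible for large $A$. Below, $o(1)$ refers to $A\to+\infty$ and is uniform in $h$, $\tau$, the solution and the variation.

From $y(0)\le1/A$ and (4.5) we get $S\le Ce^{4A}/n(0)\le Ce^{-6A}$ on $[0,7]$. Therefore, on $[0,7]$,

$$n=(1+o(1))n(0),\quad \mu'(S)=(1+o(1))\mu_1,\quad \mu(S)=(1+o(1))\mu_1S,\quad y\le Ce^{4A}.\tag{4.18}$$

<u>Fact 1:</u> The rate $u_0$ can be chosen so that $y\ge(1-o(1))A$ on $[\varepsilon,4]$ and $y=(1+o(1))A$ on $[2,4]$.

Proof of Fact 1: On $[0,4]$, the function $P$ involves $y$ only on $[-4-\varepsilon,0]$. Thus $P\le2A$ on $[0,1]$, $P\le40A$ on $[1,1+4\varepsilon]$ and $P\le1/A$ on $[1+4\varepsilon,4]$. In particular $\int_0^4P\le3A$, so

$$S(4)\ge\tfrac12\varepsilon u_0S_{in}\,e^{-(3+o(1))A}.$$

The largest allowed value of $u_0$ therefore gives $y(4)>A$, while $u_0=0$ gives $y(4)<A$. By continuity we can choose $u_0$ with $y(4)=A$. After time $\varepsilon$ the function $S$ is nonincreasing, and $\int_2^4P=o(1)$. Both claims now follow from (4.18).

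<u>Fact 2:</u> There is $r\ne0$ such that

$$\hat y=(1+o(1))Ar\ \text{ on }[2,4],\qquad |\hat y|\le10|r|(y+1)\ \text{ on }[-\varepsilon,4],\tag{4.19}$$

and $|w(4)|\le2|r|$, $|\nu(4)|\le(1+o(1))|r|$. In the dormant case $r$ is the given amplitude. In the ready case $|r|\ge|b|/3$.

Proof of Fact 2: Write $w=w_0+w_1$, where $w_0$ solves the homogeneous equation for $w$ in (4.16) and $w_1(0)=0$. Since $\mu'(S)>0$, the function $\mu(S)|w_0|$ is nonincreasing. Hence

$$y|w_0|\le(1+o(1))\,y(0)|w(0)|.$$

Also $w_1(t)=-\int_0^tg(t,s)\hat P(s)\,ds$, where $0<g\le1$ and $g(t,s)=1$ for $s\ge\varepsilon$.

In the dormant case we get $|w_1|\le4|r|/A$ and $y|w_0|\le2|r|$ on $[0,4]$, while $\nu(0)=r$.

In the ready case, $\hat P/b$ lies in $[1/2-o(1),2]$ on $[0,1]$. Its modulus is at most $40$ on $[1,1+4\varepsilon]$ and at most $A^{-2}$ on $[1+4\varepsilon,4]$. Define $r=w_1(2)$. Then

$$-r/b\ge(1-\varepsilon)\big(\tfrac12-o(1)\big)-160\varepsilon-A^{-2}\ge\tfrac13.$$

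It follows that $|w_1|\le3|b|\le9|r|$ and $y|w_0|\le4|r|$ on $[0,4]$. Moreover, $w_1=(1+o(1))r$ on $[2,4]$ and $\nu(0)=o(1)r$.

In both cases $y|w|\le Ce^{4A}|r|$ on $[0,4]$. Since $n(0)\ge e^{10A}$, equation (4.16) gives $\nu=\nu(0)+o(1)r$ there. Substituting these bounds and Fact 1 in the formula for $\hat y$ proves the claims on $[0,4]$. On $[-\varepsilon,0]$, Definition 2 gives $|\hat y|\le|r|$.

<u>Fact 3:</u> At time $7$ the pair is ready with amplitude $Ar$.

Proof of Fact 3: Facts 1 and 2 give the conditions required on $[3-\varepsilon,4]$. For $t\in[4,7]$ let $\zeta(t)=\int_4^tP$. By (4.19), $|\hat P|\le10|r|(P+1)$ on this interval. Since $u=0$ there, (4.15), (4.16) and (4.18) give

$$y\le(1+o(1))Ae^{-\zeta/2},\qquad |w|\le(32+10\zeta)|r|.$$

Thus $y|w|\le CA|r|$, which implies $|\nu|\le2|r|$ on $[4,7]$. Consequently,

$$\max\Big(\frac yA,\ \frac{|\hat y|}{A|r|},\ \frac{y|w|}{A|r|}\Big)\le(1+o(1))(34+10\zeta)e^{-\zeta/2}\le40.\tag{4.20}$$

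Fact 1 shows that $P\ge(1-o(1))A$ on $[4+2\varepsilon,7]$. Hence $\zeta\ge\varepsilon A/2$ on $[4+3\varepsilon,7]$. On that interval the left-hand side of (4.20) is at most $A^{-2}$ for large $A$. This proves Fact 3.

Now run $j$ cycles. The total integral of $u$ is at most $j\tau e^{-6A}\le e^{-5A}$, and $\dot n\ge-un$. So the condition $\tau n\ge e^{10A}$ holds at the start of every cycle. By Facts 2 and 3, the final amplitude satisfies $|b|\ge A(A/3)^{j-1}|r|$.

Set $D=0$ afterwards. The individuals born during the interval $[3,4]$ of the last cycle are never removed. They contribute at least $|b|/(2\mu_1h\tau)$ to $\|\hat f[t]\|_1$, which gives (4.17). ◁

**Proof of Theorem 1(b):** In (4.14) take $\kappa=1$ and $h=1/\max\rho$. Let $A=A_0$ and define

$$\tau=\Big(\frac{4e^{10A}}{\mu_1hF}\Big)^{1/3},\qquad \tau_0=\min(t,1),\qquad j=\Big\lfloor\frac{\tau_0}{7\tau}\Big\rfloor.\tag{4.21}$$

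For large $F$ we have $\tau\le1$ and $j\ge1$. Let $f_0\ge0$ be supported in $[5,+\infty)$ with mass $F/2$. Take $\hat f_0=f_0$ and $\hat S_0=0$, and choose $S_0$ so small that $y(0)\le1/A$. The pair is dormant with amplitude $1$, and $\tau n(0)=2e^{10A}$. Lemma 3 gives

$$\ln\Lambda(t,F)\ge j\ln3-\ln(\mu_1h\tau F/2)\ge cF^{1/3}$$

for all large $F$. ◁

**Proof of Theorem 1(c):** Keep $A$ and $\tau_0$ as above, and put $h_i=1/(i\max\rho)$. We choose $F_i\to+\infty$ inductively, define $\tau_i$ by the first formula in (4.21) with $h_i$ and $F_i$, and set

$$q_i(a)=\sum_{l=1}^ih_l\,\rho(a/\tau_l),\qquad q=\lim_{i\to+\infty}q_i.$$

We require $\tau_i\le\tau_{i-1}/7$. Then the summands have disjoint supports, so $q$ is continuous and $0\le q\le1$.

For the kernel $q_i$, repeat the preceding construction with $\lfloor\tau_{i-1}/(7\tau_i)\rfloor$ cycles. These cycles end by time $\tau_{i-1}$, before any newborn reaches the support of an earlier summand. The initial individuals never feed. By the last assertion of Lemma 3, the lower bound is therefore unaffected by the earlier summands.

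For large $F_i$ we obtain one input and two initial states in $Y$, supported in $[5,+\infty)$ and of biomass at most $F_i$, whose difference quotient at time $t$ exceeds $\exp(c_iF_i^{1/3})$. Here $c_i>0$ does not depend on $F_i$. Choose $F_i$ so large that also $c_i\ge i\,\eta(F_i)$.

These two solutions of (4.1), (4.2) depend continuously on the consumption kernel in $L^1([0,5])$. Taking all later $F_l$ large enough makes $\|q-q_i\|_1$ as small as we wish, so the strict inequality persists for $q$. Each $F_l$ is subject to only finitely many such conditions. Thus $\ln\Lambda(t,F_i)\ge i\,\eta(F_i)F_i^{1/3}$ for every $i$. ◁

**Proof of Theorem 2(c):** In (4.14) take $h=\tau=1$. Put $s_1=S_{in}(1-e^{-\bar D})/2$ and assume that $3\kappa\gamma s_1\ge1+\bar D$. We first make the biomass grow, using the input that equals $\bar D$ on the intervals $[12i,12i+1)$ and vanishes elsewhere. Write $N_i=N(12i)$.

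<u>Fact 1:</u> There is $N_*\ge e^2$ such that every solution with $N_i\ge N_*$, where $i\ge1$, satisfies

$$m(12i+1)\ge\frac{c}{\ln N_i},\qquad m\le e^{-\sqrt{N_i}}\ \text{ on }[12i+6,12i+12],\qquad N_{i+2}\ge eN_{i+1}.$$

Proof of Fact 1: Translate $12i$ to $0$. By (4.3), $N$ is comparable to $N_i$ on $[-11,24]$. On $[-11,0]$ the substrate is nonincreasing, so (4.5) gives $x(v)\ge c\,x(s)$ for $-11\le v\le s\le0$.

For $s\in[-5,0]$ it follows that $Q\ge c\,x(s)$ on $[s-1,s]$. Integrating $\dot S\le-\gamma QS$ over that interval gives $x(s)\le CN_ie^{-cx(s)}$, and hence $x(s)\le C\ln N_i$. Therefore $Q\le C\ln N_i$ on $[0,4]$.

On $[0,1]$ we then have $\dot S\ge\bar DS_{in}-C(\ln N_i)S$, so $S\ge c/\ln N_i$ on $[1/2,1]$. This is the first claim. The individuals born during $[1/2,1]$ give $\int_4^6Q\ge cN_i/\ln N_i$. Since $D=0$ on $[1,12)$, the second claim follows for large $N_*$.

Finally, $Q\le CN_ie^{-\sqrt{N_i}}$ on $[12,16]$. For large $N_*$ this implies $S\ge s_1$ on $[13,16]$. Hence $\ln(N_{i+2}/N_{i+1})\ge3\kappa\gamma s_1-\bar D\ge1$, which is the third claim.

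Let $F\ge F_0:=e^{2\bar D}N_*$ and fix $(f_0,S_0)\in Y$ with $\|f_0\|_1=F$. From now on, constants may depend on $F$. We have $N_1,N_2\ge N_*$, so Fact 1 gives $N_i\ge e^i$ for all $i\ge2$.

<u>Fact 2:</u> For every large $i$ there is $\alpha\in(0,1)$ with the following property. The solution from $(\alpha f_0,S_0)$ has $N_i\ge e^i/2$. Together with its variation in the direction $(f_0,0)$, it is dormant at time $12i$ for $A=i/20$, with amplitude $r\ge e^{-Ci}$.

Proof of Fact 2: As a function of $\alpha\in[0,1]$, the number $N_i$ is $C^1$. It vanishes at $0$ and is at least $e^i$ at $1$. Apply the mean value theorem between $1$ and the last point where $N_i=e^i/2$. This yields $\alpha$ with $N_i\ge e^i/2$ and $\hat N_i\ge e^i/2$. By (4.3), $r=\hat N_i/N_i\ge e^{-Ci}$.

Also by (4.3), $N_{i-1}\ge ce^i$, so Fact 1 applies with index $i-1$. By (4.13), the variation has norm at most $e^{Ci\ln i}$ up to time $12i$. On $[12i-11,12i)$ the input vanishes, so $\dot w=-\hat P$. The first claim of Fact 1 bounds $w$ at the left endpoint, and we get $|w|\le e^{Ci\ln i}$ on this interval. The second claim then gives

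$$y+|\hat y|+y|w|\le\exp\big(Ci\ln i-ce^{i/2}\big)\qquad\text{on }[12i-6,12i].$$

For large $i$ this is less than $\min(1,r)/A$, which proves Fact 2.

At time $12i$ we have $n\ge ce^i\ge2e^{10A}$ for large $i$. Lemma 3 with $j=i$ now gives

$$\Lambda(t,F)\ge e^{-Ci}(i/60)^i\qquad\text{for all }t\ge19i.$$

Taking $i=\lfloor t/19\rfloor$, we obtain $\ln\Lambda(t,F)\ge\frac1{19}t\ln t-Ct$. This exceeds $\frac1{20}t\ln t$ for large $t$. ◁

**Proof of Proposition 1:** Choose $F_i\ge\max(4^i,2S_{in})$ with $\eta(F_i)\le4^{-i}$, and let $s_i=2^{-i}S_{in}$ for $i\ge1$. Prescribe

$$\mu(s_i)=\bar DS_{in}/F_i,\qquad \mu'(s_i)=-2^{-i}.$$

These data have a positive $C^1$ interpolant with $|\mu'|\le C2^{-i}$ on $[s_{i+1},s_i]$. It extends to a function that satisfies the standing assumptions and has $\mu'(0)=0$.

For the given kernels, $\dot N=(\mu(S)-D)N$ and $\dot S=D(S_{in}-S)-\mu(S)N$. Start from $N(0)=F_i/2$ and $S_0=s_i$. Keep $S$ constant by using the input $D(t)=\mu(s_i)N(t)/(S_{in}-s_i)$, computed along this solution. Then $N$ is nonincreasing, so the input is admissible, and $N\ge e^{-\bar Dt}F_i/2$ on $[0,t]$.

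Take $\hat S_0=1$ and $\hat f_0=-f_0/N(0)$. The sum $N+S$ satisfies a linear equation, so $\hat N+\hat S\equiv0$. Hence

$$\frac{d\hat S}{dt}=\big(2^{-i}N+\mu(s_i)-D\big)\hat S.$$

It follows that $\ln\Lambda(t,F_i)\ge2^{-i-1}te^{-\bar Dt}F_i-\bar Dt-\ln2$. After division by $\eta(F_i)F_i$, the right-hand side tends to $+\infty$. ◁

## 5. Conclusions

For growth rates with $\mu'(0)>0$ and bounded inputs, the logarithm of the Lipschitz constant has worst-case order $F^{1/3}$ in the biomass and $t\ln t$ in time. Growth faster than exponential in time requires an initial range of ages without consumption.

The lower bounds in the two theorems use inputs that switch the feed off for most of the time. We have not determined the optimal orders for constant inputs, or for inputs with a fixed positive lower bound. The best coefficient of $t\ln t$ is also open. For the model of Theorem 2(c), our estimates place it between $1/19$ and $1/2$.

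## Appendix

**Proof of Lemma 1:** Integrating (4.2) gives

$$\int_s^tmQ\le S_{in}\big(1+\bar D(t-s)\big),\qquad S(t)\le S(s)+S_{in}\int_s^tD.$$

With (4.5), this proves (4.6).

Next, (4.5) gives $-\mu'(S)Q\le-\gamma Q+CmQ$. The first inequality in (4.7) therefore follows from (4.6). Finally, $\mu'/\mu\ge-C$ by (4.5), so

$$\frac{d}{dt}\ln m=\frac{\mu'(S)}{\mu(S)}D(S_{in}-S)-\mu'(S)Q\ge-C-\mu'(S)Q.$$

Integration over $[s,t]$ gives the second inequality in (4.7). ◁

**Proof of Lemma 2:** Let $B(T)=\int_0^Tx$. By (4.3),

$$N(T)+\int_0^TDN\le N(0)+B(T),\tag{A1}$$

so it suffices to bound $B$. We also have $\frac{d}{dt}(NS)\le S_{in}(x+DN)-NmQ$. Integrating and using (A1), we get

$$\int_0^TN(D+mQ)\le C\big(N(0)+B(T)\big).\tag{A2}$$

Let $\theta\in(0,1]$ and $q_\theta=\int_0^\theta q>0$. Until $\theta$ is fixed, the constants do not depend on it. Put $I_j=[j\theta,(j+1)\theta]$ and $J_j=[j\theta,(j+2)\theta]$. Counting only the consumption by individuals born during $I_j$ gives

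$$\int_{J_j}Q\ge c\,q_\theta\int_{I_j}x.$$

If $\int_{J_j}Q\le1$, then $\int_{I_j}x\le C/q_\theta$. Otherwise $\min_{J_j}m\le\int_{J_j}mQ$. Since $|\dot m|\le C(D+mQ)$, in that case

$$\max_{J_j}m\le C\int_{J_j}(D+mQ).$$

By (4.3), $N$ varies by at most a constant factor on $J_j$, and $x\le CmN$. In both cases, therefore,

$$\int_{I_j}x\le\frac{C}{q_\theta}+C\theta\int_{J_j}N(D+mQ).$$

Sum over $0\le j<i$ and apply (A2) with $T=(i+1)\theta$. By (4.3) and (A1),

$$B((i+1)\theta)\le B(i\theta)+CN(i\theta)\le C\big(N(0)+B(i\theta)\big).$$

We obtain

$$B(i\theta)\le\frac{Ci}{q_\theta}+C\theta\big(N(0)+B(i\theta)\big).$$

Now fix $\theta$ with $C\theta\le1/2$ and take $i=\lceil T/\theta\rceil$. This gives $B(T)\le C(1+T+N(0))$, and (A1) yields the lemma. ◁
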